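# The Alignment Ceiling Beyond the Cone: Non-Linear Reduction as Spectrum and Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality reduction can be posed as maximizing the RV coefficient between a target kernel and the kernel of a $q$-dimensional configuration. With a linear output, the optimum is given by the top $q$ eigenvalues of the target. For the distance readouts of neighbor embeddings, only local results were available. We determine their global optimum up to a factor independent of the sample size, the weights and the target. For a positive semi-definite target it is the larger of the linear ceiling and the score of the best *partition*. Among Gaussian scale mixtures $\kappa$ with finite slope at zero, this formula holds if and only if $\int_0^\infty\kappa(t)\,t^{q/4-1}dt<\infty$. For the Student-t readout we obtain the ceiling in every dimension: it is governed by flat partitions for $q\le3$, by dendrograms of branching at most 16 for $q=4$, and by arbitrary dendrograms for $q\ge5$. When the integral is finite, one eigendecomposition and a greedy search reach a constant fraction of the optimum $\rho$ in time $n^{O(1/\rho^2)}$. A reduction from the $2\to4$ norm gives evidence that the dependence on $\rho$ is necessary.

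## 1 Introduction

Spectral methods come with a guarantee that neighbor embeddings lack: we know how good the best embedding is, and how to find it. Anonymous (2026) places both families under one objective, the RV coefficient (Robert & Escoufier, 1976) between centered kernels. The main theorems of that paper concern a linear output. Its achievable kernels form a cone, the optimum is a spectral truncation, and the optimal value is an explicit *alignment ceiling*. For a non-linear output the paper computes the local dimension of the achievable set and the gradient, and it lists the global optimum among its open problems.

Neighboring work does not settle the question. Wu et al. (2019) optimize a related dependence criterion over linear projections, with local guarantees. Dependence-maximizing clustering (Song et al., 2007; Khot & Naor, 2009) restricts the output to clusters from the start. For t-SNE, the early iterations are known to reveal well-separated clusters (Arora et al., 2018; Linderman & Steinerberger, 2019), while global minimizers can collapse on particular inputs (Li & Mossel, 2026). Those results concern another objective and specific models of the data.

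This paper extends the description of the achievable set, the ceiling and the solver to distance readouts, with no model of the data. Such a readout has two simple limits. Shrinking a configuration gives the linear kernel, and dilating it gives the block kernel of a partition. We show that, up to a constant factor, no configuration beats the better of these two limits, and we identify exactly the profiles for which this is true.

The Student-t profile passes the test only in dimensions one to three. From dimension four onward it can combine information from many scales and gain a factor $\sqrt{\log n}$. Its ceiling is then given by hierarchical clusterings.

Section 2 fixes the setting. Section 3 describes the achievable set and proves the ceiling. Section 4 treats the Student-t readout in every dimension. Section 5 gives the algorithm and its computational limit, and Section 6 applies the results to three classes of targets. Proofs are in Appendix A.

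## 2 Kernels, Readouts and Partitions

### 2.1 The Linear Ceiling

Let $n\ge2$ individuals carry weights $f_i>0$ summing to one. Put $\Pi=\operatorname{diag}(f)$ and $Q=\Pi^{1/2}(I-\mathbf 1f^\top)$. For symmetric matrices $G,B$, write

$$[G]:=QGQ^\top,\qquad \bar G:=\sum_{ij}f_if_jG_{ij},\qquad \langle G,B\rangle_f:=\sum_{ij}f_if_jG_{ij}B_{ij},$$

and let $\|\cdot\|_f$ be the associated norm. Unsubscripted matrix norms and products are Frobenius, and $\mathrm{RV}(K,K')=\langle K,K'\rangle/(\|K\|\|K'\|)$.

A *target* is a symmetric matrix $K$ with $K\sqrt f=0$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, where $\lambda_1>0$. Unless stated otherwise, $\|K\|=1$. Anonymous (2026, Theorem 2 and Proposition 1) shows that the best alignment of $K$ with a linear output $[YY^\top]$, $Y\in\mathbb R^{n\times q}$, is

$$\mathrm{RV}_{\max}(q)=\Big(\sum_{j\le q}\max(\lambda_j,0)^2\Big)^{1/2}\in[\lambda_1,\sqrt q\,\lambda_1].$$

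### 2.2 Distance Readouts

A profile $\kappa$ produces the output kernel $K_Y=[G]$, where $G_{ij}=\kappa(|y_i-y_j|^2)$. Throughout,

$$\kappa(t)=\int_{(0,\infty)}e^{-st}\,d\mu(s),$$

with $\mu$ a probability measure of finite mean. By Schoenberg (1938), these are the continuous profiles that are positive definite in every dimension, vanish at infinity, and have value one and finite slope at zero. They include the Gaussian $e^{-t}$ and the Student-t profile $(1+t)^{-1}$, for which $d\mu=e^{-s}ds$. The **non-linear ceiling** is

$$\rho:=\sup\{\mathrm{RV}(K,K_Y):Y\in\mathbb R^{n\times q},\ K_Y\neq0\}.$$

We call $\kappa$ **short-ranged** in dimension $q$ if

$$\int_0^\infty\kappa(t)\,t^{q/4-1}\,dt=\Gamma(q/4)\int s^{-q/4}\,d\mu(s)<\infty. \tag{1}$$

The Gaussian is always short-ranged, and $(1+t)^{-\alpha}$ is short-ranged exactly when $q<4\alpha$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\kappa$ and $q$.

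### 2.3 Partition Scores

For a partition $P$ of the individuals, let $(B_P)_{ij}=1$ if $i$ and $j$ share a block, and $0$ otherwise. Then $\|B_P\|_f^2=\bar B_P=\sum_{S\in P}f(S)^2$, where $f(S)$ is the mass of $S$. Define

$$\mathrm{score}(P):=\frac{\langle K,[B_P]\rangle}{\|B_P\|_f},\qquad \sigma:=\max_P\mathrm{score}(P),\qquad \eta:=-\min_P\mathrm{score}(P).$$

The one-block partition has score zero, so $\sigma,\eta\ge0$. If $K$ is positive semi-definite (PSD), then $\eta=0$. Neither quantity involves $\kappa$ or $q$.

## 3 The Non-Linear Ceiling

### 3.1 The Gaussian Building Block

Fix $Y\in\mathbb R^{n\times q}$ and put

$$(G_s)_{ij}=e^{-s|y_i-y_j|^2},\qquad p(s)=\bar G_s,\qquad h(s)=\min\{1-p(s),\sqrt{p(s)}\}.$$

The main obstacle to bounding an RV coefficient is its denominator, since centering could cancel most of the output kernel. In a fixed dimension, the single number $p(s)$ controls this cancellation.

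**Lemma 1** (Norm of a centered Gaussian kernel)**.**

*(i) Both $s^{q/2}p(s)$ and, in the PSD order, $s^{q/2}[G_s]$ are non-decreasing in $s$. For all $s,s_0>0$,*
$$h(s)\le\max\{s/s_0,(s_0/s)^{q/4}\}\,h(s_0).$$

*(ii) With $c_q=2^{-q-4}/(4+\sqrt q)$, one has $c_q\,h(s)\le\|[G_s]\|\le h(s)$.*

For the numerator we cut the configuration along a random grid. This device is the representation of Pólya (1949), which Rahimi & Recht (2007) used for random binning (see also Chen et al., 2016). The Gaussian is not convex, so we use a signed version and track its cost.

**Lemma 2** (Random grids)**.** *Let $b=2/\sqrt e$ and $s>0$.*

*(i) There are real coefficients $c_P$ with $G_s=\sum_Pc_PB_P$ and $\sum_P|c_P|\,\|B_P\|_f\le(2b-1)^q\sqrt{p(s)}$.*

*(ii) For every $L\ge0$ there are random partitions $P_0,\dots,P_L$, each block of $P_{l+1}$ being a union of at most $2^q$ blocks of $P_l$, such that*
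$$G_{4^{-l}s}\preceq b^q\,\mathbb E B_{P_l},\qquad \mathbb E\|B_{P_l}\|_f^2\le p(4^{-l}s).$$

### 3.2 The Achievable Set

A linear output has rank at most $q$, so its trace is at most $\sqrt q$ times its norm. A distance readout can have rank $n-1$, but it obeys the same kind of bound once partitions are allowed as additional components.

**Theorem 1** (Decomposition of achievable kernels)**.** *If $\kappa$ is short-ranged in dimension $q$, every achievable kernel can be written*

$$K_Y=A+\sum_Pc_P[B_P],\qquad A\succeq0,\qquad \operatorname{Tr}A+\sum_P|c_P|\,\|B_P\|_f\lesssim\|K_Y\|.$$

### 3.3 The Ceiling and its Exact Range of Validity

Pairing this decomposition with a target gives our main result.

**Theorem 2** (Non-linear alignment ceiling)**.**

*(i) For every profile and target, $\rho\ge\max\{\mathrm{RV}_{\max}(q),\sigma\}$.*

*(ii) If $\kappa$ is short-ranged in dimension $q$, then $\rho\lesssim\max\{\lambda_1,\sigma,\eta\}$ for every target. In particular, for all $n$, all weights and all PSD targets,*
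$$\rho\asymp\max\{\mathrm{RV}_{\max}(q),\,\sigma\}. \tag{2}$$

*(iii) If $\kappa$ is not short-ranged in dimension $q$, the ratio of $\rho$ to the right side of (2) is unbounded, even over PSD targets with uniform weights.*

Any large gain of a short-ranged readout over the spectral solution is therefore matched, up to a constant, by a flat clustering. Changing the profile or the dimension within the range (1) also changes the ceiling of a PSD target by a bounded factor.

## 4 The Student-t Readout: From Partitions to Dendrograms

The Student-t profile fails (1) for $q\ge4$, so a richer score is needed there. A *dendrogram* is a sequence $T=(P_0,P_1,\dots)$ of partitions, each refining the next. It has *branching at most $d$* if every block of $P_{l+1}$ contains at most $d$ blocks of $P_l$. Put

$$U_T:=\sum_{l\ge0}4^{-l}B_{P_l},\qquad \tau_d:=\sup_{T\text{ of branching}\le d}\frac{\langle K,[U_T]\rangle}{\|U_T\|_f}.$$

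Branching one forces all levels to coincide, so $\tau_1=\sigma$.

**Theorem 3** (Student-t ceiling in every dimension)**.** *Let $\kappa(t)=(1+t)^{-1}$ and let the target be PSD.*

*(i) One has*
$$\rho\asymp\max\{\mathrm{RV}_{\max}(q),\tau_d\},\qquad d=\begin{cases}1,&q\le3,\\16,&q=4,\\ \infty,&q\ge5.\end{cases}$$

*(ii) For $q\ge4$, $\rho\lesssim\sqrt{\log n}\,\max\{\lambda_1,\sigma\}$. Whenever $n$ is a power of 16, some uniformly weighted target attains this order.*

The constants in these general statements are not optimized. In the plane, the constant in front of the partition score can be made small.

**Proposition 1** (Planar Student-t ceiling)**.** *For $q=2$, the Student-t profile and every PSD target,*

$$\sigma\le\rho\le\frac{4\sqrt\pi}{e}\,\sigma+C\sqrt{\lambda_1},$$

*where $C$ is an absolute constant and $4\sqrt\pi/e<2.61$.*

When $\lambda_1=o(\sigma^2)$, the best partition thus achieves asymptotically more than 38% of the alignment of the best planar embedding.

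## 5 Reaching the Ceiling

### 5.1 A Global Guarantee

Formula (2) reduces the search for an embedding to a search for a partition with an unknown number of blocks. The algorithm of Appendix B builds candidate block centers from $m$ individuals in truncated principal coordinates, and selects among them greedily.

**Theorem 4** (Approximate global projection)**.** *Let $\kappa$ be short-ranged in dimension $q$, let the target be PSD, and let $m\ge1$ be an integer. Algorithm 1 uses one eigendecomposition and $n^{m+O(1)}\log(2/\min_if_i)$ arithmetic operations. It returns $Y$ such that*

$$\mathrm{RV}(K,K_{tY})\gtrsim\min\{\rho,\ m\rho^3\},$$

*either for all small enough $t>0$ or for all large enough $t$, and it reports which.*

With $m=1$ the alignment is at least of order $\rho^3$, whatever the sample size. If $\rho\ge\varepsilon$, then $m=\lceil\varepsilon^{-2}\rceil$ gives a fraction of the optimum that does not depend on $\varepsilon$.

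### 5.2 The Computational Limit

For a data matrix $X$ with rows $x_i$, define

$$M(X):=\max_{|u|=1}\Big(\sum_if_i\,(x_i\cdot u)^4\Big)^{1/2}.$$

With uniform weights, this is the squared $2\to4$ norm of $X$ up to normalization.

**Theorem 5** (Hardness of the ceiling)**.** *Fix $q$, and let $\kappa$ be short-ranged or Student-t. From a matrix $Z$ with $N\ge2$ rows one can construct, in polynomial time, a uniformly weighted and unnormalized PSD target $K$ such that*

$$M(Z)/\sqrt{\log N}\ \lesssim\ \|K\|\,\rho\ \lesssim\ M(Z)\sqrt{\log N}.$$

*Consequently, a polynomial-time constant-factor approximation of $\rho$ would decide 3-SAT with $v$ variables and $O(v)$ clauses in time $\exp(\sqrt v\operatorname{polylog}v)$.*

Unless 3-SAT has such an algorithm, no efficiently computable formula can replace (2). This does not rely on the exponential time hypothesis, whose refutation has been announced (see Kundu et al., 2026).

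## 6 Case Studies

In this section $\kappa$ is short-ranged in dimension $q$.

### 6.1 Light-Tailed Data

The linear ceiling is governed by second moments. The non-linear one is bounded by fourth moments.

**Corollary 1** (Fourth-moment ceiling)**.** *If $K=[XX^\top]$ with $X$ centered, then $\rho\lesssim M(X)/\|K\|$. If every non-constant one-dimensional projection of $X$ has kurtosis at most $k$, then $\rho\lesssim\sqrt k\,\mathrm{RV}_{\max}(1)$.*

### 6.2 The Worst Target

With uniform weights and $q<n$, the smallest linear ceiling of a PSD target is $\sqrt{q/(n-1)}$, attained by a flat spectrum. A distance readout halves the exponent.

**Corollary 2** (Worst-case ceiling)**.** *With uniform weights, every PSD target has $\rho\ge n^{-1/4}$. For every $n$, some PSD target has $\rho\lesssim n^{-1/4}$.*

### 6.3 Neighbor Graphs

Neighbor affinities are usually indefinite, but their sparsity makes $\eta$ small.

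**Corollary 3** (Sparse affinities)**.** *Let the weights be uniform, and let the target be a positive multiple of $[G]$, where $G$ is symmetric, entrywise non-negative, and has at most $k\le n/4$ non-zero entries per row. Then*

$$\max\{\lambda_1,\sigma\}\le\rho\lesssim\max\{\lambda_1,\sigma\}+\sqrt{k/n}.$$

## 7 Conclusion

The alignment ceiling extends beyond the cone at the price of a constant factor and one additional term. For short-ranged readouts that term is the score of the best partition, and condition (1) marks exactly where this description holds. For the Student-t readout in higher dimensions it is the score of the best dendrogram.

Several limitations remain. Our general constants are large and grow exponentially with $q$, so the results are most informative about how the ceiling scales with the data. The algorithm is a theoretical guarantee for PSD targets, and we have not implemented it. We have not proved that $\tau_{16}$ and $\tau_\infty$ can differ by an unbounded factor. Dot-product readouts and the hollow cosine of Anonymous (2026) are not covered.

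## A Proofs

We begin with three elementary facts. First, $Q^\top Q=\Pi-ff^\top$ gives

$$\langle[G],[B]\rangle=\langle G,B\rangle_f-2\sum_if_i(Gf)_i(Bf)_i+\bar G\bar B, \tag{3}$$

and $\operatorname{Tr}[G]=1-\bar G$ when $G$ has unit diagonal.

Second, $[G]$ is the compression of $\Pi^{1/2}G\Pi^{1/2}$ to $\sqrt f^{\,\perp}$, so $\|[G]\|\le\|G\|_f$. If $G\succeq0$, the off-diagonal block of this splitting has squared norm at most $\bar G\,\|[G]\|$. Therefore

$$\|[G]\|\ge\|G\|_f-\bar G. \tag{4}$$

Third, PSD matrices satisfy $\langle A,A'\rangle\ge0$, $\|A\|\le\operatorname{Tr}A$ and $\langle K,A\rangle\le\lambda_1\operatorname{Tr}A$. In particular, $\|A+A'\|^2\ge\|A\|^2+\|A'\|^2$.

***Proof of Lemma 1.*** We express the norm through a characteristic function, as for distance covariance (Székely et al., 2007), and test it against two polynomials.

(i) Let $\omega,\omega'$ be independent $N(0,2sI_q)$ vectors. Put $e_\omega=(e^{\mathrm i\omega\cdot y_j})_j$ and $\varphi(\omega)=f^\top e_\omega$. Then $G_s=\mathbb E\,e_\omega e_\omega^*$. The density of $\omega$ multiplied by $s^{q/2}$ is pointwise non-decreasing in $s$. Hence $s^{q/2}G_s$ is non-decreasing in the PSD order, which gives both monotonicity claims.

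For $s\le s_0$ we get $\sqrt{p(s)}\le(s_0/s)^{q/4}\sqrt{p(s_0)}$, and also $1-p(s)\le1-p(s_0)$. For $s\ge s_0$, concavity gives $1-p(s)\le(s/s_0)(1-p(s_0))$, and also $p(s)\le p(s_0)$. The bound on $h$ follows.

(ii) Put $\nu=\|[G_s]\|$ and $p=p(s)$. The upper bound follows from $\nu\le\operatorname{Tr}[G_s]=1-p$ and $\nu\le\|G_s\|_f=\sqrt{p(2s)}\le\sqrt p$.

If $p\le2^{-q/2-2}$, then (4) and (i) give
$$\nu\ge2^{-q/4}\sqrt p-p\ge2^{-q/4-1}\sqrt p\ge c_qh(s).$$

For larger $p$, use $[G_s]=\mathbb E(Qe_\omega)(Qe_\omega)^*$ and the symmetry of $\omega'$ to write
$$\nu^2=\mathbb E|\varphi(\omega+\omega')-\varphi(\omega)\varphi(\omega')|^2.$$
Since $|\varphi|\le1$, the variable $F=|\varphi(\omega+\omega')|^2-|\varphi(\omega)|^2|\varphi(\omega')|^2$ satisfies $\mathbb EF^2\le4\nu^2$.

Draw $i,j$ independently from $f$, and put $D=y_i-y_j$ and $V=e^{-s|D|^2}$. Then $\mathbb EV=p$ and $|\varphi(\omega)|^2=\mathbb E_D\cos(\omega\cdot D)$. Moreover, $\mathbb E_\omega[\omega\cos(\omega\cdot D)]=0$ and $\mathbb E_\omega[\omega\sin(\omega\cdot D)]=2sVD$. It follows that
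$$\mathbb EF=\operatorname{Var}V,\qquad \mathbb E[(\omega\cdot\omega')F]=-4s^2\,\mathbb E[|D|^2V^2].$$
As $\mathbb E(\omega\cdot\omega')^2=4s^2q$, Cauchy–Schwarz yields
$$\operatorname{Var}V\le2\nu,\qquad \mathbb E[V^2(1-V)]\le\mathbb E[s|D|^2V^2]\le\sqrt q\,\nu.$$
The function $v^2(1-v)$ has second derivative at least $-4$ on $[0,1]$. Expanding it at $p$ gives
$$p^2(1-p)\le\mathbb E[V^2(1-V)]+2\operatorname{Var}V\le(\sqrt q+4)\nu.$$
For $p>2^{-q/2-2}$ this implies $\nu\ge c_q(1-p)$. □

***Proof of Lemma 2.*** We treat one coordinate and then take products. After rescaling, $s=1$.

A uniformly shifted grid of pitch $\ell$ on the line keeps two points at distance $r$ together with probability $(1-r/\ell)_+$. For $g(r)=e^{-r^2}$, integration by parts gives
$$g(r)=\int_0^\infty(1-r/\ell)_+\,\ell g''(\ell)\,d\ell.$$
Let $g_+$ be the same integral with $g''$ replaced by its positive part. It equals $g$ for $r\ge1/\sqrt2$, and equals the tangent line $e^{-1/2}(2-\sqrt2r)$ for smaller $r$. On that interval $(g_+/g)'$ has the sign of $-(1-\sqrt2r)^2$. Since $g_+(0)=b$, we obtain $g_+\le bg$. Using $|g''|$ instead gives the function $2g_+-g\le(2b-1)g$, with total mixing mass $2b-1$.

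(i) Products of $q$ grids define coefficients $c_P$ with $G_1=\sum c_PB_P$. The preceding bounds give $\sum|c_P|\le(2b-1)^q$ and, entrywise, $\sum|c_P|B_P\le(2b-1)^qG_1$. Averaging the latter inequality gives $\sum|c_P|\|B_P\|_f^2\le(2b-1)^qp(1)$, and Cauchy–Schwarz concludes.

(ii) Draw pitches $\ell_1,\dots,\ell_q$ independently with density $\ell(g''(\ell))_+/b$. Let $P_l$ be induced by the grid with pitches $2^l\ell_a$. Give all levels one common shift, uniform in a cell of level $L$, as in the shifted quadtrees of Arora (1998). The grids are nested with branching $2^q$, and each is uniformly shifted. Thus
$$(\mathbb EB_{P_l})_{ij}=b^{-q}\prod_ag_+(2^{-l}|y_{ia}-y_{ja}|)\le(G_{4^{-l}})_{ij},$$
which proves the second claim. The kernel $g_+-g$ is a non-negative mixture of partition kernels, hence PSD. The Schur product theorem gives the first claim. □

***Proof of Theorem 1.*** We decompose each scale of $K_Y=\int[G_s]\,d\mu(s)$ in the cheaper of two ways.

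Let $A$ be the integral over those $s$ with $1-p(s)\le\sqrt{p(s)}$. Apply Lemma 2(i) to the remaining scales and integrate the coefficients. Then
$$\operatorname{Tr}A+\sum|c_P|\|B_P\|_f\le(2b-1)^q\int h\,d\mu.$$
Fix $s_0$ with $\mu([s_0,\infty))>0$. By Lemma 1(i),
$$\int h\,d\mu\le h(s_0)\int\max\{s/s_0,(s_0/s)^{q/4}\}\,d\mu(s).$$
The last integral is finite, by (1) and because $\mu$ has finite mean. Lemma 1(i) also gives $K_Y\succeq[G_{s_0}]\int_{s\ge s_0}(s_0/s)^{q/2}d\mu$. Lemma 1(ii) then yields
$$\|K_Y\|\gtrsim h(s_0), \tag{5}$$
which finishes the proof. Note that (5) does not use (1). □

***Proof of Theorem 2.*** The lower bound comes from the two limits, the upper bound from Theorem 1, and the converse from a Cantor configuration adapted to $\kappa$.

(i) As $t\to0$, $t^{-2}K_{tY}\to-2\kappa'(0)[YY^\top]$, and $\kappa'(0)<0$. Hence $\rho\ge\mathrm{RV}_{\max}(q)$. If $P$ has positive score, place its blocks at distinct points. As $t\to\infty$, $K_{tY}\to[B_P]$, whose alignment is at least $\mathrm{score}(P)$.

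(ii) By Theorem 1,
$$\langle K,K_Y\rangle\le\lambda_1\operatorname{Tr}A+\max\{\sigma,\eta\}\sum|c_P|\|B_P\|_f\lesssim\max\{\lambda_1,\sigma,\eta\}\|K_Y\|.$$

(iii) *Choice of scales.* Put $j_0=0$. For $a\ge1$, let $j_a$ be the least integer exceeding $j_{a-1}$ such that
$$\xi_a:=2^{qa/2}\kappa(4^{j_a})\le1.$$
We claim that $\Xi_L:=\sum_{a=1}^L\xi_a\to\infty$. If $a\ge2$ and $j_a>j_{a-1}+1$, minimality gives $\xi_{a-1}\ge2^{q(a-1)/2}\kappa(4^{j_a-1})>2^{-q/2}$. This proves the claim if it happens infinitely often. Otherwise $j_a-a$ is eventually constant. The claim then follows from $\sum_j2^{qj/2}\kappa(4^j)=\infty$, which is equivalent to the failure of (1) because $\kappa$ is decreasing.

*The target.* Index $n=2^{qL}$ uniformly weighted individuals by strings $(\epsilon_1,\dots,\epsilon_L)$ with $\epsilon_a\in\{0,1\}^q$. Let $B_a$ be the matrix of the partition that groups strings agreeing after position $a$. Its blocks have mass $p_a=2^{qa}/n$. Take the unnormalized PSD target
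$$K=\sum_{a=0}^{L-1}p_a^{-1/2}[B_a].$$
Its top eigenvalue is at most $\sum_a\sqrt{p_a}<3$. Since $B_af=p_a\mathbf 1$, identity (3) gives
$$\langle[B_a],[G]\rangle=\langle B_a,G\rangle_f-p_a\bar G. \tag{6}$$
For any set $S$, summing two geometric series yields
$$\langle K,[\mathbf 1_S\mathbf 1_S^\top]\rangle\le f(S)\sum_ap_a^{-1/2}\min\{f(S),p_a\}\le7f(S)^{3/2}.$$
By Cauchy–Schwarz, $\sum_{S\in P}f(S)^{3/2}\le\|B_P\|_f$. So every partition has unnormalized score at most 7. It remains to find $Y$ with $\langle K,K_Y\rangle/\|K_Y\|\to\infty$.

*The configuration.* Place each string at $\sum_a2^{j_a}\epsilon_a$, and let $G$ be the raw output matrix. A dyadic cube of side $2^{j_{a+1}}$ contains at most $2^{qa}$ points. Hence at most $3^q2^{qa}$ points lie at distance less than $2^{j_{a+1}}$ from a given point. Summing over the shells between consecutive radii $2^{j_a}$, the last shell being unbounded, gives
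$$n\|G\|_f^2\le3^q\Big(1+\sum_{a=1}^L\xi_a^2\Big)\le3^q(1+\Xi_L).$$
A block of $B_a$ has diameter at most $\sqrt q\,2^{j_a+1}\le2^{j_{a+q}}$, so
$$p_a^{-1/2}\langle B_a,G\rangle_f\ge\sqrt{p_a}\,\kappa(4^{j_{a+q}})=n^{-1/2}2^{-q^2/2}\xi_{a+q}.$$
Combining these bounds with (6) and $\bar G\le\|G\|_f$ gives
$$\frac{\langle K,K_Y\rangle}{\|G\|_f}\ge\frac{2^{-q^2/2}(\Xi_L-q)}{3^{q/2}\sqrt{1+\Xi_L}}-3. \tag{7}$$
The right side tends to infinity, and $\|K_Y\|\le\|G\|_f$. □

***Proof of Theorem 3.*** Nested grids turn a configuration into a dendrogram, and a random placement turns a dendrogram back into a configuration.

The case $q\le3$ is Theorem 2, so let $q\ge4$. Since $\langle B_{P_l},B_{P_{l'}}\rangle_f=\|B_{P_l}\|_f^2$ for $l\le l'$,
$$\|U_T\|_f^2=\tfrac53\sum_l16^{-l}\|B_{P_l}\|_f^2. \tag{8}$$

*Upper bound.* Fix $Y$, and write $A_l=[G_{4^{-l}}]$ and $p_l=p(4^{-l})$. Applying Lemma 1(i) between consecutive powers of 4 gives
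$$K_Y\succeq3e^{-4}2^{-q}\sum_{l\ge0}4^{-l}A_l,\qquad \int_0^1[G_s]e^{-s}ds\preceq2^q\sum_{l\ge0}4^{-l}A_l.$$
In particular, $\sum_l16^{-l}\|A_l\|^2\lesssim\|K_Y\|^2$. Let $L$ be the first index with $p_L>1/2$. We bound three ranges of scales.

For $s\ge1$, the trace bound and Lemma 2(i) give $\langle K,[G_s]\rangle\lesssim\max\{\lambda_1,\sigma\}h(s)$. Since $h(s)\le s\,h(1)$, inequality (5) shows that these scales contribute $\lesssim\max\{\lambda_1,\sigma\}\|K_Y\|$.

For $l\ge L$, Lemma 1(ii) gives $\operatorname{Tr}A_l\le1-p_L\lesssim\|A_L\|$. These scales contribute $\lesssim\lambda_14^{-L}\|A_L\|\lesssim\lambda_1\|K_Y\|$.

For $l<L$, Lemma 1(ii) gives $p_l\lesssim\|A_l\|^2$. If $L>0$, take $P_0,\dots,P_{L-1}$ from Lemma 2(ii) and repeat the last partition forever. By (8), the resulting random dendrogram satisfies $\mathbb E\|U_T\|_f^2\le2\sum_{l<L}16^{-l}p_l\lesssim\|K_Y\|^2$. As $K\succeq0$,
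$$\sum_{l<L}4^{-l}\langle K,A_l\rangle\le b^q\,\mathbb E\langle K,[U_T]\rangle\lesssim\tau_{2^q}\|K_Y\|.$$
Altogether $\rho\lesssim\max\{\lambda_1,\tau_{2^q}\}\le\max\{\lambda_1,\tau_d\}$.

*Lower bound.* Fix a dendrogram $T$ of branching at most $d$. It is constant from some level $N$ onward. Write $P_l(i)$ for the block of $P_l$ containing $i$.

If $q\ge5$, attach an independent standard Gaussian vector $\zeta_{l,S}$ to each block $S$ of each level $l$, and put
$$y_i=\zeta_{0,P_0(i)}+\sqrt3\sum_{l=1}^N2^{l-1}\zeta_{l,P_l(i)}.$$
If $q=4$, let each block of $P_{l+1}$ independently give its children distinct, uniformly random labels $\epsilon_{l,S}\in\{0,1\}^4$. With independent $\zeta_S$ uniform on $[0,1]^4$, put
$$y_i=\zeta_{P_0(i)}+\sum_{l<N}2^l\epsilon_{l,P_l(i)}.$$

Suppose that $i$ and $j$ are separated by $P_l$ but not by $P_{l+1}$. Then $y_i-y_j$ has the law of $2^lD$, for a vector $D$ whose law depends only on $q$. In the first construction, $D\sim N(0,2I_q)$. In the second, $D$ is the difference of uniform points in two distinct, randomly chosen unit cells of $[0,2]^4$.

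In both cases $\Pr(|D|\le r)=O(r^5)$. For the cubes, this holds because one point must lie within $r$ of the boundary of its cell, and the other within $r$ of the first. Hence $\mathbb E|D|^{-4}<\infty$.

Translate the blocks of $P_N$ infinitely far apart, and let $G$ be the limiting raw output matrix. By continuity, $\langle K,[G]\rangle\le\rho\|G\|_f$. For a pair as above, $\mathbb EG_{ij}^2\le16^{-l}\mathbb E|D|^{-4}\lesssim(U_T)_{ij}^2$. Pairs that are never separated, or always separated, satisfy $G_{ij}\le(U_T)_{ij}$. Thus $\mathbb E\|G\|_f\lesssim\|U_T\|_f$.

Put $a_{-1}=1$ and $a_l=\mathbb E(1+4^l|D|^2)^{-1}$ for $l\ge0$. Then $\mathbb EG=\sum_{l\ge0}(a_{l-1}-a_l)B_{P_l}$. We have $a_{-1}-a_0>0$ and, for $l\ge1$,
$$a_{l-1}-a_l\ge3\cdot4^{-l}\,\mathbb E\frac{|D|^2}{(1+|D|^2)^2}.$$
Since $K\succeq0$, it follows that $\langle K,[U_T]\rangle\lesssim\mathbb E\langle K,[G]\rangle\lesssim\rho\|U_T\|_f$. Together with Theorem 2(i), this proves (i).

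*Part (ii).* Put $L=\lceil\log_2n\rceil$. By (8) and Cauchy–Schwarz,
$$\langle K,[U_T]\rangle\le\sigma\sum_l4^{-l}\|B_{P_l}\|_f\le\sigma\big(\sqrt L\,\|U_T\|_f+2\cdot4^{-L}\big).$$
As $\|U_T\|_f\ge n^{-1/2}$, we get $\tau_\infty\lesssim\sigma\sqrt{\log n}$.

For sharpness, run the construction of Theorem 2(iii) in $\mathbb R^4\subseteq\mathbb R^q$. There $j_a=a$ and $\xi_a=4^a/(1+4^a)\ge4/5$, so (7) has order $\sqrt{\log n}$ for large $n$. Theorem 2(i) covers bounded $n$. □

***Proof of Proposition 1.*** We compare the numerator with the uncentered norm, and then bound the effect of centering.

The lower bound is Theorem 2(i). Fix $Y$, with raw output matrix $G$ and alignment $\alpha\in[0,1]$. We have $\|G\|_f^2=\int_0^\infty sp(s)e^{-s}ds$, and $sp(s)$ is non-decreasing. For $0<\theta<1$, Chebyshev's association inequality and Jensen's inequality give
$$\int p(s)^\theta e^{-s}ds=\int s^{-\theta}(sp(s))^\theta e^{-s}ds\le\Gamma(1-\theta)\|G\|_f^{2\theta}.$$
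With $\theta=1/2$ and Lemma 2(ii), this yields $\langle K,K_Y\rangle\le b^2\sqrt\pi\,\sigma\|G\|_f$. Put $r=\bar G/\|G\|_f$. By (4),
$$\alpha(1-r)\le(4\sqrt\pi/e)\,\sigma.$$

It remains to bound $\alpha r$. Since $p\le p^{3/4}$, the case $\theta=3/4$ gives $r^2\lesssim\|G\|_f$. Both $sp(s)$ and $1-p(s)$ are at most $\max\{1,s\}$ times their value at $s=1$. Hence $\|G\|_f^2\le2p(1)$ and $\operatorname{Tr}K_Y\le2(1-p(1))$. By (5),
$$\|K_Y\|\gtrsim(1-p(1))\sqrt{p(1)}\gtrsim r^2\operatorname{Tr}K_Y.$$
As $\alpha\|K_Y\|\le\lambda_1\operatorname{Tr}K_Y$, we conclude that $(\alpha r)^2\le\alpha r^2\lesssim\lambda_1$. □

The remaining proofs use coordinates. If $K=[XX^\top]$ with $X$ centered, put $z_S=\sum_{i\in S}f_ix_i$. Then
$$\langle K,[B_P]\rangle=\sum_{S\in P}|z_S|^2. \tag{9}$$

***Proof of Theorem 4.*** We show that blocks carrying half the optimal value have good candidates, and that the greedy pass collects a fixed share of their value. Sampling block centers goes back to Inaba et al. (1994). The accounting of profit against cost is in the spirit of Nikolakaki et al. (2021).

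By the proof of Theorem 2(i), the limiting alignment of the output is at least $\lambda_1$, and at least the score of every partition generated. If $\lambda_1\ge\sigma$, Theorem 2(ii) concludes. Assume therefore that $\sigma>\lambda_1\ge n^{-1/2}$, so that $\sigma\gtrsim\rho$. Put
$$R=1+\frac{8}{m\sigma^2}\le9n.$$
It suffices to show that some generated partition has score $\gtrsim\sigma/R$.

Let $P^*$ be an optimal partition. Write $p^*=\|B_{P^*}\|_f^2\in[1/n,1]$, $w_S=|z_S|^2$, and $w^*=\sum_{S\in P^*}w_S=\sigma\sqrt{p^*}$.

*Good blocks.* For $S\in P^*$, put $\ell_S=w_S/f(S)$ and $e_S=\sum_{i\in S}f_i\,x_i^\top\Lambda x_i$. Then $\sum_Se_S=\operatorname{Tr}\Lambda^2=1$. Call $S$ *good* if $\ell_S>\sigma\sqrt{e_S}/2$. The other blocks have total value at most $\frac\sigma2\sum_Sf(S)\sqrt{e_S}\le w^*/2$.

*Their candidates.* Let $S$ be good, and let $J$ keep the coordinates with eigenvalue at least $\ell_S/2$. Since $z_S=\Lambda^{1/2}U^\top\Pi^{1/2}\mathbf 1_S$,
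$$|(I-J)z_S|^2\le f(S)\ell_S/2=w_S/2.$$
Draw $i_1,\dots,i_m$ independently from $S$, with probabilities proportional to $f$, and put $v=\frac{f(S)}m\sum_kJx_{i_k}$. Then $\mathbb E\,z_S\cdot v=|Jz_S|^2\ge w_S/2$. Using $|Jx|^2\le2x^\top\Lambda x/\ell_S$,
$$\mathbb E|v|^2\le w_S+\frac{f(S)}m\sum_{i\in S}f_i|Jx_i|^2\le w_S\Big(1+\frac{2e_S}{m\ell_S^2}\Big)\le Rw_S.$$
So for some sample, $u_0=v/(4R)$ satisfies $z_S\cdot u_0-|u_0|^2\ge w_S/(16R)$. Rounding the factor $f(S)/(4R)$ down to a power of two loses at most half of this value. We obtain a listed candidate $u_S$ with
$$z_S\cdot u_S-|u_S|^2\ge w_S/(32R). \tag{10}$$
Different blocks use different samples, and hence different entries of the list.

*One greedy step.* For any candidate $u$ and any set $S$, the best prefix has
$$\mathrm{gain}\ge\sum_{i\in S}f_ig_i-|u|^2-\beta f(S)^2. \tag{11}$$
To see this, delete from $S$ the points with $g_i\le0$, and replace the rest by the fractional prefix of the same mass. This does not decrease $\sum f_ig_i$. Include the one fractional point at random, with probability equal to its fraction. The expected value of $\sum_{i\ne j}f_if_j$ over the resulting prefix is at most $f(S)^2$, which proves (11).

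*The whole pass.* Put $a=w^*/(256R)$, and consider the pass with $a\le\beta p^*<2a$. This $\beta$ lies in the listed range. Let $W=\sum_if_i\pi_i$ at the end of the pass, and let $P$ be the final partition. Summing the price increases over accepted steps gives
$$W=\sum_{\text{accepted }(u,S)}\Big(\mathrm{gain}+|u|^2+\beta\sum_{i\ne j\in S}f_if_j\Big). \tag{12}$$

Prices are non-negative and never decrease. Apply (10) and (11) at the step of each $u_S$, and sum over good blocks. The total accepted gain is at least $w^*/(64R)-W-\beta p^*\ge2a-W$. By (12) it is at most $W$, so $W\ge a$.

Let $S'$ be what remains at the end of an accepted set $S$. Then $W=\sum z_{S'}\cdot u$, and (12) gives $\sum|u|^2\le W$. Cauchy–Schwarz and (9) yield $\langle K,[B_P]\rangle\ge W$. Using (12) again,
$$\|B_P\|_f^2\le W/\beta+\sum_if_i^2\le Wp^*/a+p^*\le2Wp^*/a.$$
Hence $\mathrm{score}(P)\ge a/\sqrt{2p^*}\ge\sigma/(363R)$.

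There are $O(n^{m+1}\log(n/\min_if_i))$ candidates and $O(\log n)$ passes, and each step takes polynomial time. □

The last proofs share one estimate.

**Lemma 3** (Fourth moments)**.** *For an unnormalized target $K=[XX^\top]$ with $X$ centered, the top eigenvalue and all partition scores are at most $M(X)$.*

*Proof.* The top eigenvalue is $\max_{|u|=1}\sum f_i(x_i\cdot u)^2\le M(X)$. Hölder's inequality gives $|z_S|^2\le f(S)^{3/2}M(X)$. Now use (9) and $\sum_{S\in P}f(S)^{3/2}\le\|B_P\|_f$. □

***Proof of Theorem 5.*** A large $2\to4$ norm provides one good cluster. Four-wise independent copies of the data turn it into a good partition, while increasing $M$ by at most a constant factor.

Append the negatives of the rows of $Z$, and then zero rows, so that $N\ge4$ is a power of two. This changes $M:=M(Z)$ by a bounded factor. Index the rows $r_a$ by the field $\mathbb F_N$. The individuals are the $n=N^4$ polynomials $\phi$ over $\mathbb F_N$ of degree at most three. Their data vectors are the concatenations
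$$x_\phi=(r_{\phi(t)})_{t\in\mathbb F_N},$$
and $K=[XX^\top]$.

For uniform $\phi$, the components $r_{\phi(t)}$ are centered and four-wise independent (Joffe, 1974). Expanding the fourth power gives $\mathbb E(x_\phi\cdot u)^4\le3M^2|u|^4$. The upper bound follows from Lemma 3 and Theorems 2 and 3.

For the lower bound, let $u$ attain $M$, and sort the numbers $r_a\cdot u$ as $\theta_1\ge\dots\ge\theta_N$. By symmetry, $M^2=\frac2N\sum_{k\le N/2}\theta_k^4$. So for some $k\le N/2$, the fraction $\delta=k/N$ satisfies
$$\delta\,\theta_k^4\ge\frac{M^2}{2(1+\ln N)}.$$
Let $H$ index the top $k$ rows, and fix a set $I\subseteq\mathbb F_N$ of size $\lfloor1/(2\delta)\rfloor$. For $t\in I$, let $S_t$ consist of those $\phi$ for which $t$ is the only element of $I$ with $\phi(t)\in H$.

These sets are disjoint, and pairwise independence gives $f(S_t)\ge\delta/2$. Hence $\Sigma:=\sum_tf(S_t)^2\ge\delta/16\ge1/n$. Testing the $t$-th component against $u$ gives $|z_{S_t}|\ge\theta_kf(S_t)$. Complete the sets $S_t$ to a partition by singletons. Its unnormalized score is at least
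$$\frac{\theta_k^2\Sigma}{\sqrt{2\Sigma}}\ge\frac{M}{8\sqrt{1+\ln N}},$$
and Theorem 2(i) gives the lower bound.

For the last claim we use Barak et al. (2012, Theorem 9.4 of the arXiv version). For a ratio $R\ge2$, they reduce 3-SAT with $v$ variables and $O(v)$ clauses to distinguishing two values, in ratio $R$, of the $2\to4$ norm of a matrix. The size of the matrix and the running time are $\exp(\sqrt v\operatorname{polylog}(v)\log R)$. Take $R=v$. Then $\log N=o(R)$, so a constant-factor approximation of $\rho$ distinguishes the two cases. □

***Proof of Corollary 1.*** Combine Lemma 3 with Theorem 2(ii). The kurtosis bound gives $M(X)\le\sqrt k\,\lambda_1$. □

***Proof of Corollary 2.*** The partition into singletons has score $\operatorname{Tr}K/\sqrt n$, and $\lambda_1\operatorname{Tr}K\ge\|K\|^2=1$. Hence $\rho^2\ge\lambda_1\sigma\ge n^{-1/2}$.

For the upper bound we may assume $n\ge3$, and we use the classical fourth-moment property of Sidon sets (Rudin, 1960). By Erdős & Turán (1941), there is a set $I$ of $\gtrsim\sqrt n$ integers in $[1,n/2)$ whose sums $t+t'$, $t\le t'$, are distinct. Let
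$$x_j=\big(\cos(2\pi tj/n),\ \sin(2\pi tj/n)\big)_{t\in I}.$$
These data are centered, and their covariance is half the identity in dimension $2|I|$. So $\|[XX^\top]\|=\sqrt{|I|/2}$.

For a unit vector $u$, $x_j\cdot u$ is the real part of $\sum_tc_te^{2\pi\mathrm itj/n}$ with $\sum|c_t|^2=1$. The sums $t+t'$ are distinct modulo $n$, so this polynomial has fourth absolute moment at most 2. Thus $M(X)\le\sqrt2$, and Corollary 1 gives $\rho\lesssim n^{-1/4}$. □

***Proof of Corollary 3.*** Cauchy–Schwarz in each row gives $\sum_if_i(Gf)_i^2\le(k/n)\|G\|_f^2$. Also $\sum_if_i(B_Pf)_i^2=\sum_Sf(S)^3\le\|B_P\|_f^2$. Since $G$ is entrywise non-negative, (3) yields
$$\langle[G],[B_P]\rangle\ge-2\sqrt{k/n}\,\|G\|_f\|B_P\|_f,\qquad \|[G]\|^2\ge(1-2k/n)\|G\|_f^2.$$
Hence $\eta\le\sqrt{8k/n}$, and Theorem 2 applies. □

## B The Algorithm

**Algorithm 1** Spectral-greedy alignment

**Inputs:** a PSD target $K$ with $\|K\|=1$, the weights $f$, the dimension $q$, and the sample size $m$.

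1. Diagonalize $K=U\Lambda U^\top$, keeping the positive eigenvalues in decreasing order. Let $x_i$ be the rows of $\Pi^{-1/2}U\Lambda^{1/2}$, and let $J_r$ set all but the first $r$ coordinates to zero.
2. List the candidates $u=\frac\gamma mJ_r(x_{i_1}+\dots+x_{i_m})$. There is one entry for each $m$-tuple of individuals, each rank $r$, and each power of two $\gamma\in[\min_if_i/(72n),1]$.
3. For each power of two $\beta\in[n^{-3/2}/2304,\sqrt n]$, start from the partition into singletons and the prices $\pi_i=0$. For each candidate $u$ in turn:
   - Compute $g_i=x_i\cdot u-\pi_i$, and sort the individuals with $g_i>0$ by decreasing $g_i$.
   - Choose the prefix $S$, possibly empty, that maximizes
   $$\mathrm{gain}=\sum_{i\in S}f_ig_i-|u|^2-\beta\sum_{i\ne j\in S}f_if_j,$$
   where the last sum runs over ordered pairs.
   - If the gain is positive, move the members of $S$ into a new block and set $\pi_i=x_i\cdot u$ for $i\in S$.
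4. Let $P$ be the highest-scoring final partition among the passes. If $\mathrm{score}(P)>\mathrm{RV}_{\max}(q)$, place its blocks at distinct points and return this configuration, to be dilated. Otherwise return the first $q$ coordinates of the $x_i$, padded with zeros if necessary, to be shrunk.
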